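\documentclass[11pt]{article}

\usepackage{amsmath,amssymb}
\usepackage{latexsym}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{rem}[thm]{Remark}

\newenvironment{proof}{\begin{trivlist}
                       \item[]{\bf Proof.}
                       \hspace{0cm}}{\hfill $\Box$
                       \end{trivlist}}

\newcommand{\cM}{\mathcal{M}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}

\begin{document}
\title{A lower bound for the iteratively regularized Newton scheme\\
with smooth monotone operators}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
The iteratively regularized Newton scheme for an equation $F(u)=f$ with a
monotone operator is studied, with full steps, zero initial point and
nonincreasing regularization parameters $a_n$. A solvable equation in $\ell^2$
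with a monotone cubic polynomial operator is constructed for which the
discrepancy after $n$ steps is at least of order $n^{-2}\ln^{-3}n$, however
these parameters are chosen. The iterates tend to infinity if $a_n=O(n^{-b})$
with $b>2$. The exponent $2$ is shown to be attained for every solvable monotone
equation with $F''$ Lipschitz on balls, so no further smoothness improves it.
If $F''$ is H\"older continuous on balls with exponent $\beta-1\in(0,1)$, the
critical exponent is $\beta$. For each of these classes, the sequences whose
large multiples guarantee convergence are characterized.
\end{abstract}

\section{Introduction}

Consider a solvable equation
\begin{equation}
\label{eq}
F(u)=f
\end{equation}
in a real Hilbert space $H$, where $F:H\to H$ is monotone, that is,
$\langle F(u)-F(v),u-v\rangle\ge0$ for all $u,v$. Let $y$ be its minimal-norm
solution, and let the available data $f_\delta$ satisfy
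$\|f_\delta-f\|\le\delta$. For $1<\beta\le2$ we write $F\in\cM_\beta$ if $F$ is
monotone and twice Fr\'echet differentiable, and for every $R>0$
\begin{equation}
\label{holder}
\|F''(u)-F''(v)\|\le L(R)\|u-v\|^{\beta-1},\qquad \|u\|,\|v\|\le R.
\end{equation}
The subject of this paper is the scheme
\begin{equation}
\label{scheme}
u_{n+1}=u_n-(F'(u_n)+a_nI)^{-1}[F(u_n)+a_nu_n-f_\delta],\qquad u_0=0,
\end{equation}
where $a_0\ge a_1\ge\dots>0$. For $\delta>0$ it is stopped at
\begin{equation}
\label{stop}
n_\delta:=\min\{n:\|F(u_n)-f_\delta\|\le C_1\delta^\gamma\},\qquad
C_1>1,\quad 0<\gamma\le1.
\end{equation}
Hoang and Ramm \cite[Theorem 10]{HR} justified this rule without any source
condition, for operators with two derivatives bounded on balls. They take
$a_n=d_0(d+n)^{-b}$, with $d\ge1$, $0<b\le1$ and $d_0$ large.

We ask how much faster the scheme can be made by assuming more smoothness and
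by choosing the $a_n$ better. The main result, Theorem~\ref{thmlow}, gives one
solvable equation with $F\in\cM_\beta$ on which \emph{every} nonincreasing
sequence $(a_n)$, used with exact data, leaves a discrepancy at least of order
$n^{-\beta}\ln^{-\beta-1}n$. The sequence may be chosen adaptively, or with full
knowledge of $F$. For $\beta=2$ the operator is a cubic polynomial.
Theorem~\ref{thmup} shows that the exponent $\beta$ is attained on $\cM_\beta$.
Thus one more derivative extends the range $b\le1$ to $b\le2$, and there the
improvement ends, even for polynomials. Theorems~\ref{thmup} and \ref{thmconv}
also characterize the admissible sequences. Let $0<\alpha_n\searrow0$. With
exact data, the choice $a_n=d_0\alpha_n$ gives convergence for every solvable
equation with $F\in\cM_\beta$, once $d_0$ is large enough for that equation, if
and only if
\begin{equation}
\label{cond}
A:=\sup_{n\ge1}\frac{\alpha_{n-1}-\alpha_n}{\alpha_n^{1+1/\beta}}<\infty.
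\end{equation}
For $\alpha_n=(d+n)^{-b}$ this means $b\le\beta$.

Scheme \eqref{scheme} goes back to Bakushinskii \cite{B76,B77}; see also
\cite{BS,R}. The earlier convergence proofs for it without source conditions
that we know of bound $(a_{n-1}-a_n)/a_n^2$, which is \eqref{cond} with
$\beta=1$. The idea behind Theorem~\ref{thmup} is known: positivity of $F'$ lets
one estimate $F''$ through $F'$. It is used for convex functions in
\cite[Lemma 3]{N} and \cite[Lemma 4]{DMN}, and it makes $F+aI$ locally
self-concordant, as in \cite[Chapter 7]{NN}. The closest work is that of
Antonakopoulos and Wright \cite{AW}, on monotone maps of $\mathbb{R}^d$ with
Lipschitz $F''$. They use such an estimate, and follow a regularization path
with parameters of order $k^{-2}$, solving a nonlinear model equation at each
step. They also report concurrent work which uses Newton corrections along such
a path. By moving the centre of regularization they reach the discrepancy
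$O(n^{-4})$, up to logarithms, with $n$ linear solves. Our lower bound therefore
separates \eqref{scheme} from other methods which use only $F$ and $F'$. The
lower bound and the necessity of \eqref{cond} are, to our knowledge, new.

\section{Auxiliary and main results}

Below, $\beta\in(1,2]$ is fixed, and $c,C$ are positive constants depending
only on $\beta$. Complex spaces are regarded as real ones, with the inner
product $\re\sum z_p\overline{z'_p}$. The Newton step from $u$ for the equation
$F(u)+au=g$ is denoted by
$$
\cN_F(u;a,g):=u-(F'(u)+aI)^{-1}[F(u)+au-g].
$$
Recall that Newton steps commute with invertible linear changes of the unknown
and of the equation.

\subsection{Auxiliary results}

The first lemma is needed only for the upper bound.

\begin{lem}
\label{lemloc}
Let $F\in\cM_\beta$, $a>0$ and $F(V)+aV=g$. Suppose that \eqref{holder} holds
with a constant $L$ in the ball $B(V,2r)$, where $Lr^\beta\le a$. Put
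$|h|_v^2:=\langle F'(v)h,h\rangle+a\|h\|^2$. If $\|u-V\|\le r$, then
\begin{align}
\label{loc1}
|h|_V&\le2|h|_u\qquad\text{for all }h\in H,\\
\label{loc2}
|u-V|_V&\le 2a^{-1/2}\|F(u)+au-g\|,\\
\label{loc3}
|\cN_F(u;a,g)-V|_V&\le\frac{24}{r\sqrt a}\,|u-V|_V^2.
\end{align}
\end{lem}

\begin{proof}
Let $v\in B(V,r)$ and $T(k,h,w):=\langle F''(v)[k,h],w\rangle$. For $\|k\|=1$,
monotonicity and Taylor's formula give
$$
0\le\langle F'(v\pm rk)h,h\rangle\le
\langle F'(v)h,h\rangle\pm rT(k,h,h)+Lr^\beta\|h\|^2.
$$
Hence, for all $k$ and $h$,
\begin{equation}
\label{qsc}
|T(k,h,h)|\le r^{-1}\|k\|\,|h|_v^2.
\end{equation}
By polarization, $|T(k,h,w)+T(k,w,h)|\le2r^{-1}\|k\|\,|h|_v|w|_v$. Since $T$ is
symmetric in its first two arguments,
$T(h,h,w)=[T(h,h,w)+T(h,w,h)]-T(w,h,h)$. Using
$\|\cdot\|\le a^{-1/2}|\cdot|_v$, we obtain
\begin{equation}
\label{sc}
|T(h,h,w)|\le\frac{3}{r\sqrt a}\,|h|_v^2|w|_v.
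\end{equation}

Let $z:=u-V$. By \eqref{qsc}, the derivative of $\ln|h|^2_{V+sz}$ in
$s\in[0,1]$ has modulus at most $1$ for $h\ne0$. So any two of the norms
$|\cdot|_{V+sz}$ differ by a factor at most $2$, which gives \eqref{loc1}. With
$q:=\|F(u)+au-g\|$ one has
$$
q\|z\|\ge\langle F(u)+au-g,z\rangle=\int_0^1|z|^2_{V+sz}\,ds
\ge\max\big(a\|z\|^2,\tfrac14|z|_V^2\big).
$$
Thus $\|z\|\le q/a$, and \eqref{loc2} follows. Finally,
$z^+:=\cN_F(u;a,g)-V$ satisfies
$$
(F'(u)+aI)z^+=\int_0^1sF''(V+sz)[z,z]\,ds.
$$
Take the inner product with $z^+$ and use \eqref{sc}:
$$
|z^+|_u^2\le\frac12\cdot\frac{3}{r\sqrt a}\cdot4|z|_V^2\cdot2|z^+|_u.
$$
Together with \eqref{loc1} this gives \eqref{loc3}.
\end{proof}

The example has three parts. A linear equation makes one coordinate $\xi$
increase as $a_n$ decreases. A second group of equations turns a long step of
$\xi$ into a sudden change of a right-hand side. The third part is a map $P$ on
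which Newton's method never recovers from such a change. We begin with $P$.

For $\beta=2$ let $E:=\mathbb{C}\times\mathbb{R}$,
$E_0:=\mathbb{C}\times\{0\}$, and
\begin{equation}
\label{P}
P(x,t):=\Big(\big((1-im)|x|^2+2it\big)x,\ t-m|x|^2\Big),\qquad m:=\frac53.
\end{equation}

\begin{lem}
\label{lemP}
The map \eqref{P} is monotone, and $P'(x,t)$ is invertible for $x\ne0$. Let
$(x^+,t^+)$ be the Newton step for the equation $P=0$ from a point with $x\ne0$
and $|t|\le|x|^2/4$. Then $|x^+|>4|x|$ and $|t^+|<|x^+|^2/4$.
\end{lem}

\begin{proof}
For an increment $(h,h_3)\in E$ write $\bar xh=h_1+ih_2$. Then
$$
P'(x,t)(h,h_3)=\Big((1-im)(|x|^2h+2h_1x)+2ith+2ih_3x,\ h_3-2mh_1\Big).
$$
The inner product of this vector with $(h,h_3)$ equals
$$
3h_1^2+h_2^2+h_3^2-2mh_1h_2+2h_2h_3-2mh_1h_3
=(mh_1-h_2-h_3)^2+(3-m^2)h_1^2.
$$
Since $3-m^2=\frac29$, the map $P$ is monotone.

Let $x\ne0$, $\vartheta:=t/|x|^2$, $x^+=(1+\lambda)x$ and
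$\sigma:=1+2\re\lambda$. The Newton equations become
$$
t^+=m\sigma|x|^2,\qquad \lambda=-q\sigma,\qquad\text{where }
q:=\frac{1+im}{1+i(2\vartheta-m)}.
$$
With $\nu:=1+(2\vartheta-m)^2$ one finds
$$
1+2\re q=\frac{\frac29+4\vartheta^2}{\nu}>0,\qquad
|1+q|^2=\frac{4+4\vartheta^2}{\nu}.
$$
So these equations have exactly one solution, given by
$\sigma=(1+2\re q)^{-1}$ and $1+\lambda=(1+\bar q)\sigma$. In particular,
$P'(x,t)$ is invertible. Moreover,
\begin{equation}
\label{theta}
\frac{|x^+|}{|x|}=\frac{2\sqrt{\nu(1+\vartheta^2)}}{\frac29+4\vartheta^2},
\qquad
\vartheta^+:=\frac{t^+}{|x^+|^2}
=\frac53\cdot\frac{\vartheta^2+\frac1{18}}{\vartheta^2+1}.
\end{equation}
For $|\vartheta|\le\frac14$ the first quotient is at least $\frac{72}{17}>4$,
and $0<\vartheta^+\le\frac5{27}<\frac14$.
\end{proof}

\begin{rem}
{\rm
The only zero of \eqref{P} is the origin, and Newton's method tends to infinity
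from every point with $x\ne0$. Indeed, $\vartheta^+>0$ by \eqref{theta}. The
polynomial
$(1+\vartheta^2)(\vartheta-\vartheta^+)
=\vartheta^3-\frac53\vartheta^2+\vartheta-\frac5{54}$
is increasing and is positive at $\frac14$. So every such orbit enters the
region $|\vartheta|\le\frac14$.
}
\end{rem}

For $\beta<2$ fix an odd increasing function $\psi$, smooth away from $0$, with
$$
\psi(4x)=4^{1+\beta}\psi(x),\qquad \psi(x)=x+8\quad\text{for }1\le x\le3.
$$
It exists because the prescribed values satisfy $\psi(3)<\psi(4)$. By
self-similarity, $|\psi(x)|\ge c|x|^{1+\beta}$ and
$|\psi^{(k)}(x)|\le C|x|^{1+\beta-k}$ for $k\le3$, $x\ne0$. Hence $\psi\in C^2$,
and $\psi''$ is H\"older continuous on $\mathbb{R}$ with exponent $\beta-1$. In
this case put
$$
E:=\mathbb{R}^2,\qquad E_0:=\{x_1=x_2\},\qquad
P(x_1,x_2):=(\psi(x_1),\psi(2x_2)).
$$

\begin{lem}
\label{lemesc}
There is $\omega\in(0,\frac14]$ with the following property. Let $r$ be an
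integer power of $4$ and $\mu:=r^\beta\le\omega$. Let
$$
w_0=0,\qquad w_{n+1}=\cN_P(w_n;\kappa_n\mu,\mu rg_n),\qquad
\kappa_n\ge1,\quad g_n\in E_0.
$$
Suppose that, for some $N\ge0$, one has $\kappa_n\le2$ for $n\ge N$, and
\begin{equation}
\label{kick}
\|g_n\|\le\omega\ \ (n<N),\qquad \|g_N\|\ge\frac1\omega,\qquad
\|g_n\|\le\omega\|g_N\|^{1+\beta}\ \ (n>N).
\end{equation}
Then $\|w_n\|\ge4^{n-N-3}\|g_N\|r$ for $n>N$. If $\beta=2$, then
$w_n=(x_n,t_n)$ also satisfies $|x_n|\ge r$ and $|t_n|\le|x_n|^2/4$ for $n>N$.
\end{lem}

\begin{proof}
If $\beta=2$, put $W=(X,T):=(x/r,t/r^2)$. If $\beta<2$, put $W:=w/r$. Then
$W_{n+1}$ is the Newton step from $W_n$ for the equation
\begin{equation}
\label{scaled}
P(W)+(\kappa_nX,\kappa_n\mu T)=g_n,\quad\text{respectively,}\quad
P(W)+\kappa_nW=g_n.
\end{equation}
Write this equation as $J_nW+S(W)=g_n$, where $S(W):=P(W)-P'(0)W$. In both cases
$\|J_n^{-1}\|\le1$ and $J_n^{-1}g_n=g_n/\kappa_n$. Fix $\rho\in(0,1)$ such that
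$\|S'(W)\|\le\frac1{100}$ for $\|W\|\le\rho$. If $\|W_n\|\le\rho$, then
$$
\|W_{n+1}-g_n/\kappa_n\|\le\|S'(W_n)(W_n-W_{n+1})-S(W_n)\|
\le\tfrac1{100}(\|W_{n+1}\|+2\rho),
$$
and therefore
$\|W_{n+1}-g_n/\kappa_n\|\le\frac1{99}(\|g_n\|/\kappa_n+2\rho)$. Take
$\omega\le\rho/4$. By induction, $\|W_n\|\le\rho$ for $n\le N$. Since
$\|g_N\|/\kappa_N\ge2$, it follows that
\begin{equation}
\label{land}
\|W_{N+1}-g_N/\kappa_N\|\le\tfrac1{40}\|g_N\|/\kappa_N.
\end{equation}

Let $\beta=2$. By \eqref{land}, the point $W_{N+1}$ lies in the set
$$
\Omega:=\{(X,T):\ |X|\ge\|g_N\|/4,\ |T|\le|X|^2/4\}.
$$
Suppose $n>N$ and $W_n\in\Omega$. Put $s:=|X_n|$, and divide $X$ by $s$ and $T$
by $s^2$. The starting point now lies in the compact set $|X|=1$,
$|T|\le\frac14$, and \eqref{scaled} becomes
$$
P(X,T)+(\kappa_ns^{-2}X,\kappa_n\mu T)=s^{-3}g_n.
$$
Here $\kappa_ns^{-2}\le32\omega^2$, $\kappa_n\mu\le2\omega$ and
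$s^{-3}\|g_n\|\le64\omega$. By continuity, the strict inequalities of
Lemma~\ref{lemP} persist if $\omega$ is below an absolute constant. So
$W_{n+1}\in\Omega$ and $|X_{n+1}|\ge4|X_n|$. This gives all the assertions.

Let $\beta<2$. By \eqref{land}, the moduli of both coordinates $X_1,X_2$ of
$W_{N+1}$ are within $4\%$ of $s_0:=\|g_N\|/(\sqrt2\kappa_N)$. One of the
numbers $s_0$, $2s_0$ lies in $[1.2s,2.5s]$ for some integer power $s$ of $4$.
Hence one of the variables $X=X_1$, $X=2X_2$ satisfies $s\le|X|\le3s$, with
$s\ge\|g_N\|/8$. For $n>N$ this variable makes Newton steps for scalar equations
$\psi(X)+\kappa X=g$, with $0<\kappa\le2$ and $|g|\le\|g_n\|$. If $\omega$ is
small, then $\kappa\le s^\beta/2$ and $|g|\le s^{1+\beta}$. On $\pm[s,3s]$ one
has $\psi(X)=s^\beta X\pm8s^{1+\beta}$, so
$$
X^+=\frac{g\mp8s^{1+\beta}}{s^\beta+\kappa},\qquad 4s\le|X^+|\le12s.
$$
The argument can now be repeated with $4s$ in place of $s$.
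Lemma~\ref{lemesc} is proved.
\end{proof}

For $\beta<2$ a long step of $\xi$ will be detected by bump functions. A cubic
polynomial cannot contain these. It will contain instead variables $Z_p$ which,
for slow motion of $s$, are close to $(\kappa+i(s-p))^{-1}$, and so are large
only for $s$ near $p$. The next lemma describes their response to a long step.

\begin{lem}
\label{lemres}
Let $K\ge100$, $M:=208K^2$ and $\eta:=10^{-2}M^{-3/2}$. Let $\mathcal I$ be a
finite set of integers, $\kappa_n\ge1$, and let $(s_n)$ be a nondecreasing real
sequence, $\Delta_n:=s_{n+1}-s_n$. Assume that, for each $n$, either
$\Delta_n\le K$ or $s_{n+1}\le\min\mathcal I$. Let
$Z_n,\varepsilon_n\in\mathbb{C}^{\mathcal I}$ satisfy $Z_0=0$ and
\begin{gather}
\label{res}
\big(\kappa_n+i(s_n-p)\big)Z_{n+1,p}=1+\varepsilon_{n,p}-i\Delta_nZ_{n,p},
\qquad p\in\mathcal I,\\
\label{eps}
\|\varepsilon_n\|\le\eta^2\|Z_n\|^2\big(3\|Z_{n+1}\|+2\|Z_n\|\big).
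\end{gather}
Suppose that $N\ge1$, $K/2\le\Delta_{N-1}\le K$, $\kappa_{N-1},\kappa_N\le2$ and
$p:=\lceil s_N\rceil\in\mathcal I$. Then
\begin{gather}
\label{res1}
|Z_{n,p}|\le\frac8K\ \ (n\le N),\qquad |Z_{N+1,p}|\ge\frac25,\qquad
|Z_{n,p}|\le41K\ \ (n\ge0),\\
\label{res2}
|Z_{N,p}-Z_{N-1,p}|\ge\frac1{2K}.
\end{gather}
\end{lem}

\begin{proof}
Write $[s]:=\sqrt{1+s^2}$ and $\chi(s):=4(s+[s])=4/([s]-s)$. The function $\chi$
is convex, $\chi'=\chi/[s]$ and $2/[s]\le\chi(s)\le8[s]$. For $s<0$ one has
$\chi(s)\le2/|s|$ and $\chi(s)\le4/[s]$.

{\it Let us prove by induction that, for all $n$ and all $p\in\mathcal I$,}
\begin{equation}
\label{env}
|Z_{n,p}|\le\min\Big(\chi(s_n-p),\frac{M}{[s_n-p]}\Big),\qquad
\|\varepsilon_n\|\le\frac1{10}.
\end{equation}
The first inequality holds for $n=0$. Assume it for some $n$, and put
$$
s:=s_n-p,\qquad s':=s+\Delta_n,\qquad Y_p:=\frac{2+\Delta_n|Z_{n,p}|}{[s]}.
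$$
Then $Y_p\le\chi(s)+\Delta_n\chi'(s)\le\chi(s')$. If $s'\le5K$, this gives
$[s']Y_p\le8(1+25K^2)\le M$. If $s'>5K$, then $\Delta_n\le K$ and $s>4K$, so
$[s']Y_p\le\frac54(2+M/4)\le M$. Thus
$Y_p\le\min(\chi(s'),M/[s'])$ in both cases.

Since $\sum_{p\in\mathbb Z}[\sigma-p]^{-2}\le1+\pi$ for every real $\sigma$, we
get $\|Z_n\|\le3M$ and $\|Y\|\le3M$. By \eqref{res},
$\|Z_{n+1}\|\le3M+\|\varepsilon_n\|$. Then \eqref{eps} gives
$\|\varepsilon_n\|\le9\eta^2M^2(15M+3\|\varepsilon_n\|)$, whence
$\|\varepsilon_n\|\le\frac1{10}$. Using \eqref{res} again, we get
$|Z_{n+1,p}|\le Y_p$. This proves \eqref{env}. The product of its two bounds for
$|Z_{n,p}|$ is at most $8M$, so $|Z_{n,p}|\le41K$.

From now on $p=\lceil s_N\rceil$. We omit the index $p$ and write
$\sigma_n:=p-s_n$. Then $0\le\sigma_N<1$. For $n<N$ one has $\sigma_n\ge K/2$,
$\theta_n:=\Delta_n/\sigma_n\in[0,1]$ and $|Z_n|\le2/\sigma_n$, so
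\begin{equation}
\label{neg}
Z_{n+1}=\frac{1+e_n}{\kappa_n-i\sigma_n},\qquad
|e_n|\le\frac1{10}+2\theta_n,\qquad n<N.
\end{equation}
This gives the first inequality in \eqref{res1}. Equation \eqref{res} for
$n=N-1$ can be written as
$$
i\Delta_{N-1}(Z_N-Z_{N-1})=(\kappa_{N-1}-i\sigma_N)Z_N-1-\varepsilon_{N-1}.
$$
The right-hand side has modulus at least $0.9-8\sqrt5/K\ge\frac12$, which gives
\eqref{res2}.

{\it Let us show that $\im Z_N\ge0$.} For $n<N$ put
$v:=\sigma_n/|\kappa_n-i\sigma_n|\le1$. By \eqref{neg},
$$
\sigma_n\im Z_{n+1}\ge v^2-\Big(\frac1{10}+2\theta_n\Big)v
\ge-\theta_n^2-\frac1{10}.
$$
Since $\sigma_{n+1}=(1-\theta_n)\sigma_n$ and
$(1-\theta_n)\theta_n^2\le\frac4{27}$, it follows that
$\sigma_{n+1}\im Z_{n+1}\ge-\frac14$. Also $Z_0=0$. Hence
$\Delta_{N-1}\im Z_{N-1}\ge-\frac14$. The real part of \eqref{res} for $n=N-1$
now gives
$$
\sigma_{N-1}\im Z_N
=1+\re\varepsilon_{N-1}+\Delta_{N-1}\im Z_{N-1}-\kappa_{N-1}\re Z_N
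\ge\frac9{10}-\frac14-\frac{16}K>0.
$$
Consequently, for $n=N$ the right-hand side of \eqref{res} has real part at
least $0.9$. As $|\kappa_N-i\sigma_N|\le\sqrt5$, we get
$|Z_{N+1}|\ge0.9/\sqrt5>\frac25$. Lemma~\ref{lemres} is proved.
\end{proof}

We now assemble these parts into a map $\Phi$ whose first component is
$\mu(\xi-\ell)$, where $\xi$ is the first coordinate. For any such map and any
positive nonincreasing $(a_n)$, the iterates $u_0=0$,
$u_{n+1}=\cN_\Phi(u_n;a_n,0)$ have first coordinates
\begin{equation}
\label{xi}
\xi_0=0,\qquad \xi_{n+1}=\frac{\ell}{\kappa_n},\qquad
\kappa_n:=1+\frac{a_n}{\mu}.
\end{equation}
Put $h_n:=\xi_{n+1}-\xi_n\ge0$. Given $K$ and $r$, call step $n$ \emph{long} if
$a_n\le\mu$ and $h_n\ge Kr$. The steps with $a_n>\mu$ come first, and they end
below $\ell/2$. Therefore
\begin{equation}
\label{progress}
\xi_n\le\frac\ell2+nKr+\sum_{k<n,\ k\text{ long}}h_k.
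\end{equation}

\begin{lem}
\label{lemblock}
There are constants $C_0\ge K\ge1$, depending only on $\beta$, with the
following property. Let $r$ be an integer power of $4$,
$\mu:=r^\beta\le\omega$ and $r\le\ell\le1$. Then there is a map
$\Phi\in\cM_\beta$ of a finite-dimensional space, with first component
$\mu(\xi-\ell)$, which is a cubic polynomial if $\beta=2$ and satisfies:

{\rm(i)} $\Phi-\frac\mu2I$ is monotone, and $\|\Phi(0)\|\le C_0\mu\ell$. The
norms $\|\Phi'(0)\|$, $\|\Phi''(0)\|$ and the H\"older constant of $\Phi''$ on
the whole space are at most $C_0$.

{\rm(ii)} For every positive nonincreasing $(a_n)$, if some step is long, then
$\|u_n\|\to\infty$.

{\rm(iii)} For every such sequence and every $n$, if $\|\Phi(u_n)\|<\mu/C_0$,
then
$$
\xi_n\le\ell/2+C_0(nr+\mu^{1/3}).
$$
\end{lem}

\begin{proof}
{\it The case $\beta=2$.} Here $\mu=r^2$. Fix $K\ge100$ so large that
\begin{equation}
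\label{K}
8K^{-1/3}\le\omega,\qquad \tfrac25K^{2/3}\ge1/\omega,\qquad
41K^{5/3}\le\omega\big(\tfrac25\big)^3K^2.
\end{equation}
Take $\eta$ from Lemma~\ref{lemres} and put $D:=K^{2/3}/\eta$. For each integer
$k\ge0$ with $\Lambda_k:=2^kr\le\ell$, let $\mathcal I_k$ be the set of integers
$p$ with $\ell/(2\Lambda_k)\le p\le\lceil\ell/\Lambda_k\rceil$. The unknowns are
$\xi\in\mathbb R$, $z^k\in\mathbb{C}^{\mathcal I_k}$, $\zeta^k\in\mathbb R$ and
$w^k_p\in E$, $p\in\mathcal I_k$. The corresponding components of $\Phi$ are
$\mu(\xi-\ell)$ and
\begin{gather}
\label{Phiz}
\mu\Big(1+i\Big(\frac{\xi}{\Lambda_k}-p\Big)\Big)z^k_p+\|z^k\|^2z^k_p
-\eta\mu r,\\
\label{Phizeta}
\zeta^k-\|z^k\|^2,\\
\label{Phiw}
D^{-1}P(Dw^k_p)+\mu w^k_p-\mu(z^k_p,0).
\end{gather}

Let us check (i). Denote increments by dots. Since $P'\ge0$,
\begin{align*}
\langle\Phi'(u)\dot u,\dot u\rangle\ge{}&
\mu\big(\dot\xi^2+\|\dot z\|^2+\|\dot w\|^2-\|\dot z\|\|\dot w\|\big)\\
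&+\sum_k\Big(\|z^k\|^2\|\dot z^k\|^2
-\frac{\mu}{\Lambda_k}|\dot\xi|\|z^k\|\|\dot z^k\|\Big)\\
&+\sum_k\Big(2\langle z^k,\dot z^k\rangle^2
-2\langle z^k,\dot z^k\rangle\dot\zeta^k+(\dot\zeta^k)^2\Big).
\end{align*}
The second line is at least
$-\sum_k4^{-k-1}\mu\dot\xi^2\ge-\frac\mu3\dot\xi^2$, and the third is at least
$\frac12\|\dot\zeta\|^2$. So the total is at least $\frac\mu2\|\dot u\|^2$.
Next, $\sum_k|\mathcal I_k|\le4\ell/r$, so
$\|\Phi(0)\|^2\le\mu^2\ell^2+4\mu^2r\ell\le5\mu^2\ell^2$. The coefficients
satisfy $\mu p\le2$ and $\mu/\Lambda_k\le1$. The terms containing $\xi z^k_p$
thus form a bilinear map of norm at most $1$. The other nonlinear terms are
direct sums of copies of $\|z\|^2z$, $-\|z\|^2$ and $D^{-1}P(Dw)$. Hence the
linear, quadratic and cubic parts of $\Phi$ have norms bounded independently of
$r$ and $\ell$. This proves (i).

Suppose that some step is long. Since $\sum h_n\le\ell$, there is a long step
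with the largest $h_n$. Let its index be $N-1$. Choose $k\ge0$ with
$K/2\le h_{N-1}/\Lambda_k\le K$. Then $\Lambda_k\le2\ell/K\le\ell$. Put
$s_n:=\xi_n/\Lambda_k$, and write the component $z^k$ of $u_n$ as $\eta rZ_n$.
The Newton equation for \eqref{Phiz}, divided by $\eta\mu r$, is \eqref{res}
with $\mathcal I=\mathcal I_k$ and
$$
\varepsilon_n=-\eta^2\big(\|Z_n\|^2Z_{n+1}
+2\langle Z_n,Z_{n+1}-Z_n\rangle Z_n\big).
$$
So \eqref{eps} holds. If $a_n\le\mu$, then $\Delta_n\le K$ by the choice of $N$
and $k$. If $a_n>\mu$, then $\xi_{n+1}<\ell/2$, so $s_{n+1}<\min\mathcal I_k$.
Also $\kappa_n\le2$ for $n\ge N-1$. In particular $\ell/2\le\xi_N<\ell$, so
$p:=\lceil s_N\rceil\in\mathcal I_k$. Thus Lemma~\ref{lemres} applies.

Let $w_n$ be $D$ times the component $w^k_p$ of $u_n$. By \eqref{Phiw},
$$
w_{n+1}=\cN_P(w_n;\kappa_n\mu,\mu rg_n),\qquad g_n=K^{2/3}(Z_{n+1,p},0).
$$
Inequalities \eqref{res1} and \eqref{K} imply \eqref{kick}. By
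Lemma~\ref{lemesc}, $\|w_n\|\to\infty$, and (ii) follows.

We claim that, in the same situation,
\begin{equation}
\label{stay}
\|\Phi(u_n)\|\ge c\mu\qquad\text{for all }n\ge N.
\end{equation}
For $n>N$, by Lemma~\ref{lemesc}, the last coordinate of \eqref{Phiw} has
modulus
$$
D^{-1}\big|(1+\mu)t_n-m|x_n|^2\big|\ge D^{-1}|x_n|^2\ge\mu/D.
$$
For $n=N$, put $z_n:=\eta rZ_n$ and $a:=a_{N-1}\le1$. The Newton equation for
\eqref{Phizeta} reads $(1+a)\zeta^k_N=\|z_N\|^2-\|z_N-z_{N-1}\|^2$. Hence, by
\eqref{res2},
$$
\|z_N\|^2-\zeta^k_N=\frac{a\|z_N\|^2+\|z_N-z_{N-1}\|^2}{1+a}
\ge\frac{\eta^2\mu}{8K^2}.
$$
This proves \eqref{stay}.

To obtain (iii), fix $n\ge1$ and replace $a_n,a_{n+1},\dots$ by $a_{n-1}$. This
does not change $u_0,\dots,u_n$, and makes $h_n=h_{n+1}=\dots=0$. If there is a
long step, then $N\le n$, and \eqref{stay} contradicts the assumption of (iii)
when $C_0$ is large. Otherwise \eqref{progress} gives the assertion.

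{\it The case $\beta<2$.} Fix a unit vector $e\in E_0$ and a smooth function
$\varphi$, supported in $[-2,2]$, with $\varphi(s)=s$ on $[-1,1]$. The unknowns
are $\xi$ and $w_p\in E$, for integers $0\le p\le\lceil\ell/r\rceil$. The
components of $\Phi$ are $\mu(\xi-\ell)$ and
\begin{equation}
\label{Phib}
P(w_p)+\mu w_p-\epsilon\mu r\,\varphi(\xi/r-p)e.
\end{equation}
The supports have bounded overlap, so the vector function
$\Gamma(s):=(\varphi(s-p))_p$ and its first three derivatives are bounded
independently of $r$ and $\ell$. Fix $\epsilon\in(0,1)$, independent of $r$ and
$\ell$, with
$$
\epsilon\sup\|\Gamma'\|\le1,\qquad
\epsilon(\max|\varphi|+2\max|\varphi'|)\le\omega.
$$
The first derivative of $\epsilon\mu r\Gamma(\xi/r)$ is at most $\mu$ in norm.
Its second derivative is at most $C\mu/r\le C$ in norm, and has H\"older
constant at most $C\mu r^{-\beta}=C$. Together with $r\le\ell$, this gives (i).

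Put $K:=2+1/(\epsilon\omega)$. Let step $N$ be any long step,
$p:=\lceil\xi_N/r\rceil$ and $s_n:=\xi_n/r-p$. The components $w_p$ of the
iterates form a sequence as in Lemma~\ref{lemesc}, with
$$
g_n=\epsilon\big(\varphi(s_n)+\varphi'(s_n)(s_{n+1}-s_n)\big)e.
$$
For $n<N$ one has $s_n\le s_{n+1}\le0$. So either $g_n=0$ or $s_{n+1}-s_n\le2$,
and in both cases $\|g_n\|\le\omega$. Since $-1<s_N\le0$, one has
$g_N=\epsilon s_{N+1}e$, where $s_{N+1}\ge h_N/r-1\ge K-1\ge2$. Thus
$\|g_N\|\ge\max(1/\omega,\epsilon h_N/(2r))$, and $g_n=0$ for $n>N$. By
Lemma~\ref{lemesc}, the component $w_p$ of $u_n$ has norm at least
$c4^{n-N}h_N$ for $n>N$. This gives (ii).

For $n>N$ the last term of \eqref{Phib} vanishes at $u_n$, and
$\|P(w)+\mu w\|\ge c\|w\|^{1+\beta}$. So if $\|\Phi(u_n)\|\le\mu$, then every
long step $N<n$ satisfies
$$
h_N\le C4^{N-n}\mu^{1/(1+\beta)}\le C4^{N-n}\mu^{1/3}.
$$
Summing over $N$ in \eqref{progress}, we get (iii).
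Lemma~\ref{lemblock} is proved.
\end{proof}

\begin{rem}
\label{remsum}
{\rm
Put $r_j:=4^{-j}$ and $\mu_j:=r_j^\beta$. Let $j$ run over an infinite set of
integers with $\mu_j\le\omega$, and let $r_j\le\ell_j\le1$,
$\sum\ell_j^2<\infty$. Let $\Phi_j:H_j\to H_j$ be the corresponding maps from
Lemma~\ref{lemblock}, and define
$$
H:=\bigoplus_jH_j\cong\ell^2,\qquad F(u):=(\Phi_j(u^j))_j,\qquad f:=0.
$$
By (i), $F(0)\in H$, and the derivatives of the $\Phi_j$ and their Taylor
remainders are bounded on balls uniformly in $j$. So $F$ maps $H$ to $H$, may be
differentiated twice blockwise, and satisfies \eqref{holder} with $L(R)=C_0$.
Thus $F\in\cM_\beta$. For $\beta=2$ it is a continuous polynomial of degree
three. By strong monotonicity, $\Phi_j$ has a unique zero $y^j$, and
$\|y^j\|\le2C_0\ell_j$. Hence \eqref{eq} has a unique solution $y\in H$.

With $f_\delta=f$, scheme \eqref{scheme} acts on each block separately. If some
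block has a long step, then (ii) and the inequality
$\|\Phi_j(v)\|\ge\frac{\mu_j}2\|v-y^j\|$ give
\begin{equation}
\label{div}
\lim_{n\to\infty}\|u_n\|=\lim_{n\to\infty}\|F(u_n)-f\|=\infty.
\end{equation}
Moreover, $F(u_n)\ne f$ for every $n$, because $\xi_n<\ell_j$ in each block. So
\eqref{div} implies that, for this sequence $(a_n)$ and the admissible data
$f_\delta=f$, rule \eqref{stop} never stops once $\delta$ is small enough.
}
\end{rem}

\subsection{Main results}

\begin{thm}
\label{thmlow}
Let $1<\beta\le2$. There exist $c>0$ and a uniquely solvable equation
\eqref{eq} in $\ell^2$, with $F\in\cM_\beta$, such that the following holds for
scheme \eqref{scheme} with $f_\delta=f$ and any positive nonincreasing sequence
$(a_n)$.

{\rm(a)} For all $n\ge0$,
\begin{equation}
\label{low}
\|F(u_n)-f\|\ge\frac{c}{(n+2)^\beta\ln^{\beta+1}(n+2)}.
\end{equation}

{\rm(b)} If $a_n<c\,\big((n+2)\ln(n+2)\big)^{-\beta}$ for at least one $n$, then
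\eqref{div} holds. In particular, \eqref{div} holds for $a_n=d_0(d+n)^{-b}$ with
any $b>\beta$, $d_0>0$ and $d\ge1$.

For $\beta=2$ the operator $F$ is a continuous polynomial of degree three.
\end{thm}

\begin{proof}
Use Remark~\ref{remsum} with $\ell_j=1/j$, $j\ge j_0$. Here $j_0$ is so large
that
$$
\mu_j\le\omega,\qquad C_0\mu_j^{1/3}\le\ell_j/8,\qquad \ell_j/4\le1/C_0
\qquad\text{for }j\ge j_0.
$$
Given $n$, let $j\ge j_0$ be the least index with $C_0(n+1)r_j\le\ell_j/8$.
Either $j=j_0$, or $2^{j-1}\le4^{j-1}/(j-1)<8C_0(n+1)$. Therefore
\begin{equation}
\label{j}
j\le C\ln(n+2),\qquad \mu_j\ge c\,\big((n+2)\ln(n+2)\big)^{-\beta}.
\end{equation}
Consider block $j$. By Lemma~\ref{lemblock}(iii), either its discrepancy at
$u_n$ is at least $\mu_j/C_0$, or $\xi_n\le\frac34\ell_j$. In the second case
its first component has modulus at least $\mu_j\ell_j/4$. So in both cases
$\|F(u_n)\|\ge\mu_j\ell_j/4$, and \eqref{j} gives (a).

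If \eqref{div} fails, then block $j$ has no long step. By \eqref{progress},
$\xi_{n+1}\le\frac58\ell_j$. By \eqref{xi} this means $a_n\ge\frac35\mu_j$, and
\eqref{j} gives (b). Theorem~\ref{thmlow} is proved.
\end{proof}

The next theorem shows that the exponent $\beta$ in Theorem~\ref{thmlow} is
exact.

\begin{thm}
\label{thmup}
Let $F\in\cM_\beta$, let \eqref{eq} be solvable, and let
$0<\alpha_n\searrow0$ satisfy \eqref{cond}. Fix $C_1>1$, $0<\gamma\le1$, and put
$C_2:=\|y\|+2$. If $a_n=d_0\alpha_n$ and $d_0$ is sufficiently large,
independently of $\delta$, then the following holds.

{\rm(a)} For exact data, $u_n\to y$ and $\|F(u_{n+1})-f\|\le C_2a_n$.

{\rm(b)} For $0<\delta\le1$ the index \eqref{stop} exists, and
$n_\delta\le n_0+1$, where
$$
n_0:=\min\{n:C_2a_n\le(C_1-1)\delta^\gamma\}.
$$

{\rm(c)} Let $\delta_k\to0$. If $n_{\delta_k}$ is constant, then the stopped
iterates converge to a solution of \eqref{eq}. If $n_{\delta_k}\to\infty$ and
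$\gamma<1$, they converge to $y$.
\end{thm}

\begin{proof}
Let $V_n$ solve $F(V_n)+a_nV_n=f_\delta$, and let $V_{0,n}$ solve the same
equation with $f$ in place of $f_\delta$. We use the following standard facts
(see \cite{R} and \cite[Section 2.1]{HR}):
$$
\|V_{0,n}\|\le\|y\|,\quad V_{0,n}\to y,\quad
\|V_n-V_{0,n}\|\le\frac{\delta}{a_n},\quad
a_n\|V_n\|\le\|F(0)-f_\delta\|.
$$
Put $Q:=1+A\alpha_0^{1/\beta}$, so that $a_{n-1}\le Qa_n$, and
$$
\Theta:=\frac{QC_2}{C_1-1},\quad R:=\|y\|+\Theta,\quad
B_0:=\|F(0)-f\|+1,\quad \tau:=\frac1{100Q^2}.
$$
Let $L\ge1$ bound both $\|F''\|$ and the H\"older constant of $F''$ in
$B(0,R+2)$. Put $\rho_n:=\min(1,(a_n/L)^{1/\beta})$. For $\delta=0$ set
$n_0:=\infty$.

If $d_0$ is large, then $n_0\ge1$ for all $\delta\le1$. By the definition of
$n_0$,
\begin{equation}
\label{Vn}
\frac{\delta^\gamma}{a_n}\le\Theta,\qquad
\|V_n\|\le\min\Big(R,\frac{B_0}{a_n}\Big),\qquad n\le n_0.
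\end{equation}
Considering the cases $a_n\le L$ and $a_n>L$, one gets
$a_n^{1/\beta}\min(R,B_0/a_n)\le\max(LR,B_0)\rho_n$. By \eqref{cond},
$a_{n-1}-a_n\le Ad_0^{-1/\beta}a_n^{1+1/\beta}$. Hence, for large $d_0$ and
$1\le n\le n_0$,
\begin{equation}
\label{shift}
\|F(V_{n-1})+a_nV_{n-1}-f_\delta\|=(a_{n-1}-a_n)\|V_{n-1}\|
\le\frac\tau4a_n\rho_n.
\end{equation}
For large $d_0$ one also has
$\|F(u_0)+a_0u_0-f_\delta\|\le B_0\le\frac\tau4a_0\rho_0$. By strong
monotonicity of $F+a_nI$, it follows that $\|V_{n-1}-V_n\|\le\rho_n$ and
$\|u_0-V_0\|\le\rho_0$.

Apply Lemma~\ref{lemloc} with $V=V_n$, $a=a_n$, $r=\rho_n$, and denote its norm
$|\cdot|_V$ by $|\cdot|_n$. {\it Let us prove that, for $n\le n_0$,}
\begin{equation}
\label{track}
|u_n-V_n|_n\le\tau\rho_n\sqrt{a_n},\qquad
|u_{n+1}-V_n|_n\le24\tau^2\rho_n\sqrt{a_n}.
\end{equation}
The first inequality gives $\|u_n-V_n\|\le\rho_n$, so it implies the second by
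\eqref{loc3}. For $n=0$ the first follows from \eqref{loc2}. Assume
\eqref{track} for $n-1$. By \eqref{loc1} with $u=V_{n-1}$, and since
$a_n\le a_{n-1}$, one has $|\cdot|_n\le2|\cdot|_{n-1}$. Also
$\rho_{n-1}\sqrt{a_{n-1}}\le Q^2\rho_n\sqrt{a_n}$. Using \eqref{loc2} and
\eqref{shift}, we obtain
$$
|u_n-V_n|_n\le2|u_n-V_{n-1}|_{n-1}+|V_{n-1}-V_n|_n
\le\Big(48\tau Q^2+\frac12\Big)\tau\rho_n\sqrt{a_n}.
$$
This proves \eqref{track}.

Thus $u_n$ and $u_{n+1}$ are within $\tau\rho_n$ of $V_n$. Taylor's formula and
\eqref{scheme} give
$$
\|F(u_{n+1})+a_nu_{n+1}-f_\delta\|\le\frac L2\|u_{n+1}-u_n\|^2
\le L\rho_n^2\le L\rho_n^\beta\le a_n.
$$
Since $\|u_{n+1}\|\le\|y\|+\delta/a_n+1$, we have, for $n\le n_0$,
$$
\|F(u_{n+1})-f_\delta\|\le C_2a_n+\delta,\qquad
\|u_{n+1}-y\|\le\rho_n+\frac\delta{a_n}+\|V_{0,n}-y\|.
$$
With $\delta=0$ these inequalities give (a). With $n=n_0$ the first gives (b).
With $n=n_\delta-1$ the second gives the last assertion of (c), because
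$\delta/a_n\le\Theta\delta^{1-\gamma}$ by \eqref{Vn}. Finally, an iterate with a
fixed index depends continuously on $f_\delta$. So if $n_{\delta_k}$ is
constant, the stopped iterates converge, and by \eqref{stop} their limit solves
\eqref{eq}. Theorem~\ref{thmup} is proved.
\end{proof}

Condition \eqref{cond} cannot be weakened at all.

\begin{thm}
\label{thmconv}
Let $0<\alpha_n\searrow0$ violate \eqref{cond}. Then there is a uniquely
solvable equation \eqref{eq} in $\ell^2$, with $F\in\cM_\beta$, such that scheme
\eqref{scheme} with $f_\delta=f$ and $a_n=d_0\alpha_n$ satisfies \eqref{div} for
every $d_0>0$. For $\beta=2$ the operator $F$ is a continuous polynomial of
degree three.
\end{thm}

\begin{proof}
Put $\nu_n:=(1-\alpha_n/\alpha_{n-1})\alpha_n^{-1/\beta}$. If
$\alpha_{n-1}\le2\alpha_n$, then $\nu_n$ is at least half the quotient in
\eqref{cond}. Otherwise $\nu_n\ge\frac12\alpha_n^{-1/\beta}$. So $(\nu_n)$ is
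unbounded. Since $\mu_j/\mu_{j+1}\le16$, one can choose increasing sequences of
positive integers $n_k$ and $j_k$, $k\ge1$, such that
$$
\nu_{n_k}\ge k^4,\qquad
k\alpha_{n_k}\le\mu_{j_k}\le16k\alpha_{n_k}\le\omega.
$$
Use Remark~\ref{remsum} with the blocks $j_k$ and $\ell_{j_k}=1/k$.

Fix $d_0>0$ and $k\ge d_0$, and consider step $n=n_k$ in block $j_k$. Then
$a_n\le\mu$ and $r\le16k\alpha_n^{1/\beta}$. By \eqref{xi},
$$
h_n=\ell\,\frac{\mu}{\mu+a_n}\cdot\frac{a_{n-1}}{\mu+a_{n-1}}
\Big(1-\frac{a_n}{a_{n-1}}\Big)
\ge\frac{\ell a_n}{4\mu}\,\nu_n\alpha_n^{1/\beta}
\ge\frac{d_0}{64k^2}\cdot k^4\cdot\frac{r}{16k}.
$$
This exceeds $Kr$ for large $k$. So the step is long, and \eqref{div} follows.
Theorem~\ref{thmconv} is proved.
\end{proof}

\begin{rem}
{\rm
With $a_n=d_0(1+n)^{-\beta}$, Theorem~\ref{thmup} gives
$n_\delta=O(\delta^{-\gamma/\beta})$. For the equation of Theorem~\ref{thmlow}
and the data $f_\delta=f$, inequality \eqref{low} shows that, as $\delta\to0$,
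rule \eqref{stop} cannot stop before a constant multiple of
$\delta^{-\gamma/\beta}|\ln\delta|^{-1-1/\beta}$ steps. This holds even if the
nonincreasing sequence $(a_n)$ depends on $\delta$.

The logarithms disappear if the operator may depend on $n$. Take one block with
$\ell=1$ and the largest admissible $r$ with $C_0(nr+\mu^{1/3})\le\frac14$.
Lemma~\ref{lemblock}(iii) then gives $\|\Phi(u_n)\|\ge c(n+1)^{-\beta}$ for
every nonincreasing sequence. The smoothness constants of $\Phi$ and the norm of
its zero are bounded independently of $n$.
}
\end{rem}

\begin{rem}
{\rm
Operators in $\cM_\beta$ and the initial point $u_0=0$ satisfy the assumptions
of \cite{HR}. Given $b>1$, apply Theorem~\ref{thmlow}(b) with
$1<\beta<\min(b,2)$. It shows that, under those assumptions alone, the range
$b\le1$ in \cite{HR} cannot be enlarged.
}
\end{rem}

\begin{rem}
{\rm
Equal consecutive parameters are allowed throughout, and repeating terms does
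not change \eqref{cond}. So prescribing any finite number of Newton steps for
each value of the parameter does not make an inadmissible sequence admissible.
Our lower bounds do not cover damped steps or nonmonotone sequences $(a_n)$. The
operators constructed here are not gradients, and we do not know whether the
exponent $2$ is also the limit for gradients of smooth convex functionals.
}
\end{rem}

\end{document}
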